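# How Many Winds Does It Take? A Sharp Threshold for the Causal Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal Bellman equation bounds the value of a policy from confounded offline data. Its bounds are sharp when the unobserved confounder may take arbitrarily many values. In its motivating example, however, the confounder is a wind with five values, drawn from the same distribution in every state. This paper asks how many values are needed to attain the bounds. For a deterministic target policy and a single state, two suffice. For Markov decision processes with effective horizon $H$, we prove an all-or-nothing threshold at

$$\log_2H-\left(\tfrac14+o(1)\right)(\log_2\log_2H)^2$$

values. Above it, the bounds are asymptotically sharp for every observational distribution, regardless of the numbers of states and actions. Below it, there are data for which the bounds are asymptotically vacuous while the value is asymptotically point identified. For stochastic target policies over a fixed number $m$ of actions, the number of values needed is $(1+o(1))\ln H/\ln\frac{m}{m-1}$.

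## 1 Introduction

An agent often has to judge a *target policy* using trajectories produced by a demonstrator. If the demonstrator reacted to an unrecorded signal that also affected the outcomes, the data generally do not determine the target's value. One can still bound it, either by limiting the strength of the confounding [4, 9, 11] or by using Manski's natural bounds [16].

Zhang and Bareinboim [18] take the second route. Their *causal Bellman equation* follows the data when the two policies agree, and otherwise sends the agent to the worst or best state. They estimate its solution with eligibility traces. Later work extends the approach to deep reinforcement learning [15] and reward shaping [8], and Alvarez and Ferrando [1] prove sharpness for finite horizons. The sharpness statements in [1, 18] leave the confounder's domain unrestricted. Yet the running example of [18] is a gridworld whose wind takes five values. Could a learner who knows such a number obtain better bounds?

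Earlier work treats the size of a confounder in three ways. (1) Canonical models [2, 17, 19] give cardinalities that suffice exactly, but these grow with the observed domains. (2) For a single decision, bounds have been derived from the confounder's marginal distribution [13] or its entropy [6]. (3) Closest to our setting, Bruns-Smith [4] studies i.i.d. confounders in Markov decision processes under a sensitivity model. His model-based method takes the confounder to be binary, appealing to a single-decision result [5]. To our knowledge, no earlier result relates the necessary cardinality to the horizon.

This paper determines that relation when the strength of confounding is unrestricted. Our contributions are as follows. (1) We give one confounder distribution that approximates every model allowed by the natural bounds, with a cardinality logarithmic in the horizon and independent of the number of states. (2) For deterministic targets, we locate the threshold for sharpness, including its second-order constant. The worst-case slack in the bounds falls there from the whole range of values to zero. (3) For stochastic targets, we determine the leading constant. All proofs are in Appendix A.

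### 1.1 Preliminaries

States $\mathcal S$, actions $\mathcal X$ and rewards $\mathcal Y$ are finite, with $\{0,1\}\subseteq\mathcal Y\subset[0,1]$. An *outcome* $o=(y,s')$ consists of a reward and a next state. The data are summarized by the observational kernel $P(x,o\mid s)$, known for every state. The *nominal kernel* is $\widetilde{\mathcal T}(o\mid s,x)=P(o\mid s,x)$, chosen arbitrarily when $P(x\mid s)=0$.

For a discount factor $\gamma\in(0,1)$, let $H=1/(1-\gamma)$. Values are normalized to $[0,1]$:

$$v(s)=(1-\gamma)\,\mathbb E_s\sum_{t\ge0}\gamma^tY_t=\mathbb E_s[Y_N],$$

where $N$ is an independent time with $\Pr(N=n)=(1-\gamma)\gamma^n$. Suppose two kernels are within total variation $\delta$ at every state-action pair that a policy uses. Since $\mathbb E[N+1]=H$, coupling them gives the simulation inequality (cf. [12])

$$|v(s)-v'(s)|\le H\delta. \tag{1}$$

Asymptotic notation refers to $H\to\infty$. We write $L=\ln H$ and $\ell=\ln\ln H$.

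## 2 Challenges of Finite Confounders

We use the model of [18], separating the confounder from noise that affects only the action or only the outcome. We call the confounder the *wind*, and its probabilities *atoms*.

**Definition 1 ($k$-Valued Model).** A $k$-valued model consists of a distribution $p=(p_1,\dots,p_k)$, behavior policies $b_u(x\mid s)$ and response kernels $\mathcal T_u(o\mid s,x)$. A fresh wind $u\sim p$ is drawn at each step. The model is *compatible* with $P$ if the first identity below holds, and the second defines its interventional kernel:

$$P(x,o\mid s)=\sum_up_u\,b_u(x\mid s)\,\mathcal T_u(o\mid s,x),\qquad \mathcal T(o\mid s,x)=\sum_up_u\,\mathcal T_u(o\mid s,x). \tag{2}$$

The learner knows $k$ but not $p$. The case $k=1$ is unconfounded evaluation. Every compatible model satisfies the natural bounds

$$\mathcal T(o\mid s,x)\ge P(x,o\mid s). \tag{3}$$

By [18, Thm. 1], the smallest value of a target policy $\pi$ subject to Eq. (3) solves the causal Bellman equation

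$$\underline v(s)=\sum_x\pi(x\mid s)\Big[\sum_{y,s'}P(x,y,s'\mid s)\big(\tfrac yH+\gamma\underline v(s')\big)+\big(1-P(x\mid s)\big)\gamma\min_{s'}\underline v(s')\Big]. \tag{4}$$

**Definition 2 (Sharpness Gap).** Let $\underline v_k(s)$ be the infimum of $v(s)$ over compatible $k$-valued models. The gap $\Delta(k,H)$ is the supremum of $\underline v_k(s)-\underline v(s)$ over all finite domains, observational kernels, deterministic targets and states. The gap $\Delta_m(k,H)$ is the same supremum over stochastic targets with $m$ actions.

Both gaps lie in $[0,1]$ and are nonincreasing in $k$. Replacing $y$ by $1-y$ shows that the upper bounds have the same gaps. The following example shows that the gap can be large with only three states.

**Example 1 (Two Crossings).** The states are $A$, $B$ and an absorbing goal, and $H=100$. Observed rewards are $1$ at the goal and $0$ elsewhere. The target always plays `cross`. The demonstrator plays `cross` with probability $0.1$ at $A$, $10^{-4}$ at $B$ and $1$ at the goal. In the data, `cross` always leads to the goal, and the other action leads to $B$. Eq. (4) gives $\underline v(A)\approx0.108$.

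Now let the wind be binary. Under any wind in which the demonstrator sometimes crosses at a state, crossing there must succeed. There are two cases.

- If one atom is below $0.1$, the demonstrator must sometimes cross at $A$ under the other wind. Then $v(A)\ge0.9\gamma=0.891$.
- If both atoms are at least $0.1$, crossing succeeds with probability at least $0.1$ in every state. Then $v(A)\ge0.1\gamma/(1-0.9\gamma)>0.9$.

Knowing that the wind is binary therefore raises the lower bound from $0.108$ to at least $0.891$.

### 2.1 Partial Identification through Subset Sums

The obstacle in Example 1 is that one distribution $p$ must serve every state. Fix a deterministic target, and let $d(s)=1-P(\pi(s)\mid s)$ be the demonstrator's *deviation rate*. Let $z$ minimize $\underline v$. For rates $\sigma\in[0,1]^{\mathcal S}$, define

$$\mathcal T^\sigma(\cdot\mid s,\pi(s))=(1-\sigma(s))\,\widetilde{\mathcal T}(\cdot\mid s,\pi(s))+\sigma(s)\,\delta_{(0,z)}. \tag{5}$$

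This kernel *resets* the agent to $z$, with reward zero, at rate $\sigma$. Call its value $v_\sigma$. Eq. (4) says that $\underline v=v_d$. Finally, let $\lfloor t\rfloor_p$ be the largest subset sum of the atoms of $p$ that does not exceed $t$.

**Lemma 1 (Subset Sums).** *Fix a wind distribution $p$.*

1. *If each $\sigma(s)$ is a subset sum of $p$ and $\sigma\le d$, then some compatible model with wind $p$ has the kernel in Eq. (5).*
2. *In every compatible model with wind $p$, the outcomes $o$ with $P(\pi(s),o\mid s)=0$ have total probability at most $\lfloor d(s)\rfloor_p$ under $\mathcal T(\cdot\mid s,\pi(s))$.*

Cutting $[0,1]$ at the points $d(s)$ shows that $|\mathcal S|+1$ values attain the bound exactly. Two would suffice if $p$ could depend on the state. The bound is also attained when the demonstrator is a deterministic function of state and wind, as in the gridworld of [18], since each $d(s)$ is then a subset sum. In general, allowing a small error removes the dependence on $|\mathcal S|$.

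**Theorem 1 (Universal Wind).** *Let $|\mathcal X|=m\ge2$. Set $p_u=\frac1m(1-\frac1m)^{u-1}$ for $u<k$, and $p_k=(1-\frac1m)^{k-1}$. For every $P$ and every $\mathcal T$ satisfying Eq. (3), some compatible model with this wind has an interventional kernel within total variation $p_k$ of $\mathcal T$ at every state-action pair. Moreover,*

$$\Delta_m(k,H)\le H\left(1-\tfrac1m\right)^{k-1},\qquad \Delta(k,H)\le H\,2^{1-k}.$$

The proof uses greedy geometric splitting, an idea known from generating partitions [7] and minimum entropy coupling [14].

**Example 2 (Two Crossings Continued).** The ternary wind $(10^{-4},\,0.1-10^{-4},\,0.9)$ has both deviation rates of Example 1 as subset sums, so it attains $\underline v(A)$. At the same horizon, Thm. 1 shows that fifteen values come within $0.01$ of the bound for every deterministic target in every environment.

## 3 A Threshold for Sharpness

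Thm. 1 leaves open whether far fewer values would do. This section settles the question for deterministic targets. For a constant $c>0$, let

$$k_c(H)=\big\lfloor\log_2H-c\,(\log_2\log_2H)^2\big\rfloor .$$

### 3.1 Below the Threshold

**Theorem 2.** *Fix $c>1/4$. For all large $H$, there are data with two actions and $O(\log^4H)$ states, a deterministic target and a state $s$ such that*

$$\underline v(s)\le\frac1{\ln\ln H}\qquad\text{and}\qquad\underline v_{k_c(H)}(s)\ge1-\frac2{\ln\ln H}.$$

*In these data, the demonstrator agrees with the target with probability at least $1-(\ln H)^{-3}$ in every state.*

The second inequality covers the unconfounded model. On these data, the causal Bellman interval therefore tends to $[0,1]$. If the wind has at most $k_c(H)$ values, however, simply ignoring the confounding is asymptotically correct.

The construction joins a hub to a goal by many corridors, each with its own deviation rate. A low value requires the wind to block all of them, so its subset sums must approximate every rate. Subset sums have a hole whenever an atom exceeds the total of the smaller atoms, as in the classical criterion for complete sequences [3]. The running total can thus only slightly more than double with each atom, and it must grow from about $1/H$ to $1$.

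### 3.2 Above the Threshold

**Theorem 3.** *Fix $c<1/4$. Then $\Delta(k_c(H),H)\to0$.*

The proof takes atoms that grow slightly faster than powers of two and places the resulting holes at random.

The constant can be anticipated informally. Near the rate $e^\alpha/H$, a hole of relative width $\xi$ multiplies the chance of escaping a trap by up to $e^{\alpha\xi}$. This happens for roughly a $1/\alpha$ fraction of nearby rates, so holes are harmless up to $\xi\approx(\ln\alpha)/\alpha$. Each such hole saves $\xi/(2\ln2)$ atoms, and there are $1/\ln2$ atoms per unit of $\alpha$. The total saving is

$$\frac1{2\ln^22}\int_1^{\ln H}\frac{\ln\alpha}{\alpha}\,d\alpha=\tfrac14(\log_2\ln H)^2 .$$

Thms. 2 and 3 together show that the answer, to this order, does not depend on the tolerance.

**Corollary 1.** *For every fixed $\eta\in(0,1)$, the least $k$ with $\Delta(k,H)\le\eta$ is $\log_2H-(\frac14+o(1))(\log_2\log_2H)^2$.*

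## 4 Stochastic Target Policies

A stochastic target may use several actions that the demonstrator rarely takes. The wind must then supply separate atoms for each of them, which changes the leading constant.

**Theorem 4.** *Fix $m\ge2$ and $c>0$, and let $k=\lfloor c\ln H/\ln\frac m{m-1}\rfloor$. If $c>1$, then $\Delta_m(k,H)\to0$. If $c<1$, then $\liminf\Delta_m(k,H)>0$.*

## 5 Conclusion

This paper determines how large a confounder must be for the causal Bellman equation to be approximately sharp. The answer is governed by the horizon. For deterministic targets, a cap of slightly more than $\log_2H$ values tells the learner almost nothing. A slightly smaller cap can turn a vacuous interval into a point. In particular, taking the confounder to be binary is a substantive assumption in sequential problems.

Our results concern worst-case data, and the limits in Thms. 2 and 3 are approached slowly. We have not addressed how to compute $\underline v_k$ efficiently for given data below the threshold.

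## A Proofs

In the proofs of Thms. 2 to 4, $H$ is large, and all error terms are uniform over data and models.

### A.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* (1) At state $s$, choose a set of winds of mass $\sigma(s)$. Under these winds, the demonstrator never takes $\pi(s)$, and the response to $\pi(s)$ is $(0,z)$. Under the others, it takes $\pi(s)$ with probability $(1-d(s))/(1-\sigma(s))$, and the response is nominal. Whenever it deviates, it takes $x\ne\pi(s)$ with probability $P(x\mid s)/d(s)$. Responses to those actions are always nominal. Eqs. (2) and (5) follow.

(2) Suppose $p_u>0$ and $b_u(\pi(s)\mid s)>0$. By Eq. (2), $\mathcal T_u(\cdot\mid s,\pi(s))$ is supported on observed outcomes. The remaining winds have total mass at most $d(s)$, and that mass is a subset sum. ∎

*Proof of Theorem 1.* Fix $s$, and view each action $x$ as a bin of capacity $P(x\mid s)$. Assign the winds $u=1,\dots,k-1$ in order. Before $u$ is assigned, the unfilled capacity totals $mp_u$, so some bin has room for it. Under wind $u$, the demonstrator takes the assigned action. Under wind $k$, it randomizes in proportion to the remaining capacities.

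By Eq. (3), there is a distribution $q$ with

$$\mathcal T(\cdot\mid s,x)=P(x\mid s)\,\widetilde{\mathcal T}(\cdot\mid s,x)+(1-P(x\mid s))\,q .$$

Let the response to $x$ be nominal under wind $k$ and under the winds assigned to $x$. Let it be $q$ otherwise. This model is compatible with $P$. The nominal response has weight between $P(x\mid s)$ and $P(x\mid s)+p_k$, which proves the total variation claim. Eq. (1) then bounds $\Delta_m$.

For $\Delta$, use the wind defined with $m=2$. Its subset sums are all the multiples of $2^{1-k}$ in $[0,1]$. Apply Lemma 1 with $\sigma(s)=\lfloor d(s)\rfloor_p$, followed by Eq. (1). ∎

### A.2 Proof of Theorem 2

**Step 1: The data.** Let $\alpha_-=\ell^{3/2}$, $\alpha_+=L-3\ell$ and $r=\lceil L^2\rceil$. Let $\Gamma$ be the set of multiples of $1/L$ in $[\alpha_-,\alpha_+]$. For $\alpha\in\Gamma$, put

$$d_\alpha=\frac{e^\alpha}H,\qquad h_\alpha=\alpha-2\ell,\qquad q_\alpha=\frac{rd_\alpha}{h_\alpha},\qquad\rho_\alpha(\sigma)=\Big(\frac{q_\alpha}{q_\alpha+\sigma}\Big)^r,$$

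$$\nu_\alpha=\frac1{L\ell\alpha},\qquad w_\alpha=\frac{\nu_\alpha}{\ell H\rho_\alpha(d_\alpha)} .$$

Then $d_\alpha\le L^{-3}$ and $q_\alpha=o(1)$. Comparison with an integral gives $\sum_\alpha\nu_\alpha\le1$. Since $\rho_\alpha(d_\alpha)=(1+h_\alpha/r)^{-r}\ge e^{-h_\alpha}$,

$$\frac{r/q_\alpha}{\rho_\alpha(d_\alpha)}\le\frac{h_\alpha e^{h_\alpha}}{d_\alpha}\le\frac HL,\qquad\text{and hence}\qquad\sum_\alpha w_\alpha\le\sum_\alpha\frac{w_\alpha r}{q_\alpha}\le1. \tag{6}$$

The states are a hub, an absorbing goal, and a corridor of $r$ cells for each $\alpha\in\Gamma$. Observed rewards are $1$ at the goal and $0$ elsewhere. The target always plays `go`, and so does the demonstrator at the hub and the goal. The hub leads to the first cell of corridor $\alpha$ with probability $w_\alpha$, and otherwise to itself. In a cell of corridor $\alpha$, the demonstrator

- plays the other action and returns to the hub, with probability $d_\alpha$;
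- plays `go` and advances one cell, with probability $q_\alpha$;
- plays `go` and stays, with the remaining probability.

Advancing from the last cell reaches the goal. We evaluate the target at the hub.

**Step 2: The causal Bellman bound is small.** Consider the kernel that assigns all the mass left free by Eq. (3) to the outcome $(0,\text{hub})$. Under it, a step at the hub begins a successful traversal with probability $\sum_\alpha w_\alpha\rho_\alpha(d_\alpha)\le1/(\ell H)$. A union bound over the steps before $N$ gives $\underline v(\text{hub})\le1/\ell$.

**Step 3: A low value forces dense subset sums.** Take a compatible $k$-valued model with $v(\text{hub})<1-2/\ell$. We will show that $k>k_c(H)$.

Let $\Theta$ be the largest expected time to reach the goal, over all starting states. It is finite by Eq. (3). Since $\gamma^t\ge1-t/H$, we have $v(\text{hub})\ge1-\Theta/H$. Thus $\Theta>2H/\ell$.

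Put $\sigma_\alpha=\lfloor d_\alpha\rfloor_p$. In corridor $\alpha$, a step advances with probability at least $q_\alpha$. By Lemma 1, it has an unobserved outcome with probability at most $\sigma_\alpha$. Starting from any cell, run until the goal or the first unobserved outcome. This takes expected time at most $r/q_\alpha$, and reaches the goal with probability at least $\rho_\alpha(\sigma_\alpha)$. The expected hitting time from that cell is therefore at most

$$r/q_\alpha+(1-\rho_\alpha(\sigma_\alpha))\,\Theta .$$

If a cell attained $\Theta$, Eq. (6) would give $\Theta\le H/L$, a contradiction. So the hub attains it. Conditioning on the first step from the hub and using Eq. (6) gives $\Theta\sum_\alpha w_\alpha\rho_\alpha(\sigma_\alpha)\le2$. Consequently,

$$\sum_\alpha\nu_\alpha\frac{\rho_\alpha(\sigma_\alpha)}{\rho_\alpha(d_\alpha)}\le\ell^2 .$$

Let $\zeta_\alpha=1-\sigma_\alpha/d_\alpha$ be the relative rounding error. From $\ln t\ge1-1/t$ and $r\ge h_\alpha^2$,

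$$\ln\frac{\rho_\alpha(\sigma_\alpha)}{\rho_\alpha(d_\alpha)}\ge\frac{r(d_\alpha-\sigma_\alpha)}{q_\alpha+d_\alpha}=\frac{h_\alpha\zeta_\alpha}{1+h_\alpha/r}\ge h_\alpha\zeta_\alpha-1 .$$

We obtain

$$\sum_{\alpha\in\Gamma}\frac{e^{h_\alpha\zeta_\alpha}}{L\alpha}\le e\,\ell^3. \tag{7}$$

Each term alone gives $h_\alpha\zeta_\alpha\le3\ell$, so $\zeta_\alpha=O(\ell^{-1/2})$. Call an open interval of real numbers $\alpha$ a *hole* if $e^\alpha/H$ is never a subset sum on it. Considering the last grid point in a hole shows that every hole contained in $[\alpha_-,\alpha_+]$ has length $o(1)$.

**Step 4: Counting atoms.** Discard zero atoms and sort the rest increasingly. Let $F_i=p_1+\dots+p_i$, with $F_0=0$. No subset sum lies strictly between $F_{i-1}$ and $p_i$ when $p_i>F_{i-1}$. For $i\ge2$, set

$$t_i=\ln(HF_{i-1}),\qquad\xi_i=\max\{0,\ln(p_i/F_{i-1})\}.$$

The intervals $(t_i,t_i+\xi_i)$ are disjoint holes. Let $I=\{i:t_i\in[\alpha_-,\alpha_+-1]\}$. For $i\in I$, Step 3 gives $\xi_i=o(1)$, and hence

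$$\ln(F_i/F_{i-1})\le\ln(1+e^{\xi_i})\le\ln2+(\tfrac12+o(1))\,\xi_i .$$

Consider the first $i$ with $HF_i\ge e^{\alpha_-}$. It has $Hp_i\le e^{\alpha_-+1}$, since otherwise $(\alpha_-,\alpha_-+1)$ would be a hole. Thus $HF_i\le e^{\alpha_-+2}$. The totals eventually reach $1$, so the increments $\ln(F_i/F_{i-1})$ over $I$ sum to at least $\alpha_+-\alpha_--3$. Therefore

$$k\ln2\ge L-o(\ell^2)-(\tfrac12+o(1))\sum_{i\in I}\xi_i. \tag{8}$$

It remains to bound the last sum. Let $I_+=\{i\in I:\xi_i>0\}$. The total more than doubles at each such index, so the corresponding points $t_i$ are at least $\ln2$ apart. Comparison with integrals gives

$$\sum_{I_+}\frac1{t_i}=O(\ell),\qquad\sum_{I_+}\frac{\ln t_i}{t_i}\le\frac{\ell^2}{2\ln2}+1. \tag{9}$$

Indices with $\xi_i\le2/t_i$ thus contribute $O(\ell)$. Let $J$ be the set of remaining indices in $I$.

For $i\in J$, the interval $[t_i+\xi_i-2/t_i,\ t_i+\xi_i)$ lies in the $i$-th hole and contains at least $L/t_i$ points of $\Gamma$. Each such point satisfies

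$$\alpha\le2t_i,\qquad h_\alpha\ge(1-o(1))\,t_i,\qquad\zeta_\alpha\ge1-e^{-(\xi_i-2/t_i)}.$$

Hence $h_\alpha\zeta_\alpha\ge\kappa t_i\xi_i-2$, for a common factor $\kappa=1-o(1)\le1$. Eq. (7) now implies

$$\sum_{i\in J}t_i^{-2}e^{\kappa t_i\xi_i}\le2e^3\ell^3 .$$

Apply $a\le\ln b+e^a/b$ with $a=\kappa t_i\xi_i$ and $b=t_i\ell^3$. Divide by $t_i$ and sum over $J$. By Eq. (9),

$$\kappa\sum_{i\in J}\xi_i\le\sum_{i\in J}\frac{\ln t_i+3\ln\ell}{t_i}+2e^3\le\frac{\ell^2}{2\ln2}+O(\ell\ln\ell).$$

Substitution in Eq. (8) gives $k\ge\log_2H-(\frac14+o(1))(\ell/\ln2)^2$. Since $\ell/\ln2\sim\log_2\log_2H$ and $c>1/4$, this exceeds $k_c(H)$. ∎

### A.3 Proof of Theorem 3

Let $S_0,S_1,\dots$ follow the nominal kernel under $\pi$. For rates $\sigma$, define

$$W_\sigma=\prod_{t<N}(1-\sigma(S_t)),\qquad C_\sigma(s)=\mathbb E_s[W_\sigma].$$

Thus $C_\sigma(s)$ is the probability of no reset before time $N$. In particular, $C_\sigma(s)\ge\Pr(N=0)=1/H$. The first lemma uses the renewal decomposition familiar from restart problems [10].

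**Lemma 2.** *Suppose $0\le d-\sigma\le\delta$ at all states, and $C_\sigma\le(1+\eta)C_d$ at the two states $s$ and $z$. Then $v_\sigma(s)\le v_d(s)+\delta+\eta$.*

*Proof.* Let $R_\sigma(s)=\mathbb E_s[W_\sigma(1-\sigma(S_N))Y_N]$, computed under the nominal kernel. Since $N$ is memoryless,

$$v_\sigma(s)=R_\sigma(s)+(1-C_\sigma(s))\,v_\sigma(z),\qquad v_\sigma(z)=R_\sigma(z)/C_\sigma(z).$$

Because $W_\sigma\ge W_d$, at both states we have

$$R_\sigma\le R_d+\delta C_d+(C_\sigma-C_d)\le R_d+(\delta+\eta)C_d .$$

Together with $C_\sigma\ge C_d$, this proves the claim at $z$. Substituting into the first identity proves it at $s$. ∎

The next lemma bounds the effect of randomly lowering the rates below a given scale.

**Lemma 3.** *Let $d$ be any rates, $0<a\le\frac12$ and $0\le\xi\le\frac14$. Let $d'$ be random rates that equal $d$ wherever $d>a$. Suppose that $0\le d-d'\le\xi d$ and $\mathbb E[d-d']\le\beta d$ at every state. With $\alpha=\ln(1+Ha)$, every state satisfies*

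$$\mathbb E\,C_{d'}(s)\le\big(1+4\beta(\alpha+2)\,e^{\xi\alpha/(1-a)}\big)\,C_d(s).$$

*Proof.* Let $B_n=\sum_{t<n}d(S_t)\mathbb 1_{d(S_t)\le a}$. Let $Q$ be the joint law of the trajectory and $N$, reweighted by $W_d/C_d(s)$. We first bound the tail of $B_N$ under $Q$.

Fix $h>0$ and a trajectory on which $\tau=\min\{n:B_n>h\}$ is finite. Then $\tau>h/a$. Write $\omega_n=\gamma^n\prod_{t<n}(1-d(S_t))$. Let $K$ be the product of $\gamma^\tau$ and those factors $1-d(S_t)$ with $t<\tau$ and $d(S_t)>a$. Then

$$\sum_{n\ge\tau}\omega_n\le HKe^{-h},\qquad\sum_{n<\tau}\omega_n\ge K\sum_{n<\tau}(1-a)^n\ge K\,\frac{1-e^{-h}}a .$$

The first sum is therefore at most $Ha/(e^h-1)$ times $\sum_n\omega_n$. Averaging over trajectories gives

$$Q(B_N>h)\le\min\Big\{1,\frac{Ha}{e^h-1}\Big\}\le e^{\alpha-h}.$$

So $B_N$ is stochastically dominated by $\alpha+Z$, where $Z$ is a standard exponential variable.

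Put $\bar\xi=\xi/(1-a)\le\frac12$ and $\Lambda=\sum_{t<N}(d-d')(S_t)/(1-a)$. Then $\Lambda\le\bar\xi B_N$, and

$$W_{d'}\le W_d\,e^\Lambda\le W_d\big(1+\Lambda e^{\bar\xi B_N}\big).$$

The mean of $\Lambda$ over $d'$ is at most $2\beta B_N$. Hence

$$\frac{\mathbb E\,C_{d'}(s)}{C_d(s)}\le1+2\beta\,\mathbb E\big[(\alpha+Z)e^{\bar\xi(\alpha+Z)}\big]\le1+2\beta e^{\bar\xi\alpha}(2\alpha+4).\qquad∎$$

*Proof of Theorem 3.* Fix $\epsilon\in(0,1)$ with $(1-\epsilon)^2/4>c$. Define

$$\alpha_n=(1+\epsilon)^nL^\epsilon,\qquad a_n=\frac{e^{\alpha_n}}H,\qquad\xi_n=(1-\epsilon)\frac{\ln\alpha_n}{\alpha_n}.$$

Let $n^*$ be the last index with $\alpha_{n^*}\le L/2$. Then $n^*=O(\ell)$ and $a_{n^*}\le H^{-1/2}$. Also $\xi_n\le\xi_1=o(1)$ for $n\ge1$.

**Step 1: A random wind.** Begin with a mass $a_0$, treated for now as arbitrarily divisible. For $n=1,\dots,n^*$, block $n$ raises the total mass from $a_{n-1}$ to $a_n$ as follows.

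1. Draw $1/\theta_n$ uniformly from $[\frac12,1]$, independently of other blocks. Add one atom that brings the total to $\theta_na_{n-1}$.
2. Add $r_n=\lfloor(\alpha_n-\alpha_{n-1}-3\ell)/\ln(2+\xi_n)\rfloor$ *stretched* atoms, each equal to $1+\xi_n$ times the current total. The total is then at most $2L^{-3}a_n$.
3. Add atoms equal to the current total until it reaches $a_n$, truncating the last one.

After the last block, double in the same way until the total is $1$.

In Step 5 we replace the divisible mass by the atoms $a_0/2,a_0/4,\dots,a_0/2^j,a_0/2^j$, where $j=\lceil\log_2(a_0HL)\rceil$. Of the other atoms, all but $2n^*+1$ multiply the total by $2$ or by $2+\xi_n$. The final number of atoms is thus at most

$$\log_2H+O(\ell)-\sum_nr_n\log_2(1+\xi_n/2).$$

Using $\alpha_n=(1+\epsilon)\alpha_{n-1}$, the sum satisfies

$$\sum_nr_n\log_2(1+\xi_n/2)\ge\frac{1-\epsilon-o(1)}{2(1+\epsilon)\ln^22}\int_{\alpha_0}^{\alpha_{n^*}}\frac{\ln\alpha}\alpha\,d\alpha=\big((1-\epsilon)^2-o(1)\big)\frac{\ell^2}{4\ln^22}.$$

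So the wind has at most $k_c(H)$ values.

**Step 2: Rounding errors.** List the atoms $p_1,p_2,\dots$ in order of construction, with $F_0=a_0$ and $F_i=F_{i-1}+p_i$. Let $\Sigma_i$ consist of the subset sums of $p_1,\dots,p_i$ plus any amount in $[0,a_0]$. Let $\Sigma$ be the last of these sets. Define $\operatorname{err}=0$ on $[0,F_0]$, and for $t\in(F_{i-1},F_i]$ set

$$\operatorname{err}(t)=\begin{cases}t-F_{i-1}&\text{if }t<p_i,\\ \operatorname{err}(t-p_i)&\text{otherwise.}\end{cases}$$

By induction, every $t\le F_i$ satisfies

$$t-\operatorname{err}(t)\in\Sigma_i,\qquad0\le\operatorname{err}(t)\le\max_{i'\le i}g_{i'},\qquad\text{where }g_i=\max\{0,p_i-F_{i-1}\}. \tag{10}$$

Only stretched atoms have $g_i>0$. Those in block $n$ have $g_i=\xi_nF_{i-1}\le L^{-2}a_n$.

Let $\phi_n$ be the error function of a reference sequence: divisible mass $1$, then $r_n$ atoms stretched by $1+\xi_n$, then doubling forever. Eq. (10) gives $\phi_n(u)\le\xi_nu$. For this reference sequence, the integrals $I_i=\int_0^{F_i}\phi_n$ satisfy $I_i=2I_{i-1}+g_i^2/2$. Since $2F_{i-1}\le F_i\le3F_{i-1}$, induction gives $I_i\le\xi_n^2F_i^2/4$, and therefore

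$$\int_0^u\phi_n\le\tfrac94\,\xi_n^2u^2\qquad\text{for all }u\ge0 .$$

Define $D_n(t)=\theta_na_{n-1}\,\phi_n\big(t/(\theta_na_{n-1})\big)$. The argument of $\phi_n$ is uniform on $[u/2,u]$, where $u=t/a_{n-1}$. Since $\theta_n\le2$,

$$D_n(t)\le\xi_nt,\qquad\mathbb E\,D_n(t)\le9\xi_n^2t. \tag{11}$$

We claim that

$$\operatorname{err}(t)\le D_n(t)+2L^{-2}t\qquad\text{for }t\in(a_{n-1},a_n]. \tag{12}$$

For $t>a_n/2$, this follows from Eq. (10). For $t\le a_n/2$, the block's truncated atom is not used, so the recursion initially follows the scaled reference sequence. It either stops at a stretched atom of block $n$, with error $D_n(t)$, or enters $[0,\theta_na_{n-1}]$. In the latter case the error is at most $L^{-2}a_{n-1}$. This proves the claim.

Outside the blocks, $\operatorname{err}(t)=0$ for $t\le a_0$, and $\operatorname{err}(t)\le L^{-2}t$ for $t>a_{n^*}$.

**Step 3: The main errors.** Fix the data, the target and a state $s$. For $n=1,\dots,n^*$ in turn, subtract $D_n(d(s'))$ from the rate of every state $s'$ whose original rate $d(s')$ lies in $(a_{n-1},a_n]$. Call the final rates $d'$.

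At stage $n$, condition on $\theta_1,\dots,\theta_{n-1}$. By Eq. (11), Lemma 3 applies to the current rates with $a=a_n$, $\xi=\xi_n$ and $\beta=9\xi_n^2$. Its factor is

$$1+O\big(\xi_n^2\,\alpha_n\cdot\alpha_n^{1-\epsilon}\big)=1+O\big(\alpha_n^{-\epsilon}\ln^2\alpha_n\big)=1+O\big(L^{-\epsilon^2}\ell^2\big).$$

There are $O(\ell)$ stages. Hence $\mathbb E\,C_{d'}\le(1+o(1))C_d$ at every state.

**Step 4: The remaining errors.** At each state, we choose $\sigma\in\Sigma$ with $0\le d-\sigma\le H^{-1/2}$.

If $d\le\frac12$, take $\sigma=d-\operatorname{err}(d)$. Step 2 and $d\le2d'$ give

$$1-\sigma\le(1-d')(1+8L^{-2}d')\le(1-d')^{1-8/L^2}.$$

If $d>\frac12$, then $d'=d$. Put $t=1-d$. Each $\Sigma_i$ is symmetric about $F_i/2$, so Eq. (10) also bounds the error of rounding upward. Taking the least $i$ with $t\le F_i$ gives a point $t'\in\Sigma$ with

$$t\le t'\le t+\min\{\xi_1t,\,H^{-1/2}\}.$$

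Take $\sigma=1-t'$, which lies in $\Sigma$ by symmetry. If $t\le H^{-1/4}$, then $t'\le t^{1-4\xi_1/L}$. Otherwise, $t'\le t(1+H^{-1/4})\le t^{1-2H^{-1/4}}$, because $t<\frac12$.

In all cases, $1-\sigma\le(1-d')^{1-\vartheta}$ for a common deterministic $\vartheta=o(1/L)$. Jensen's inequality and $C_{d'}\ge1/H$ yield

$$C_\sigma\le C_{d'}^{\,1-\vartheta}\le H^\vartheta C_{d'}=(1+o(1))\,C_{d'} .$$

**Step 5: Fixing the wind.** At each state, $C_\sigma/C_d-1$ is nonnegative and has mean $o(1)$. Some realization of $(\theta_n)$ therefore makes it $o(1)$ at both $s$ and $z$. For that realization, Lemma 2 gives $v_\sigma(s)\le\underline v(s)+o(1)$.

Now replace the divisible mass by the atoms specified in Step 1. Each rate can be lowered by at most $1/(HL)$ to become a subset sum. By Eq. (1), this changes the value by at most $1/L$. Lemma 1 realizes the resulting kernel in a compatible model with at most $k_c(H)$ wind values. ∎

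### A.4 Proof of Theorem 4

The case $c>1$ follows from Thm. 1. Suppose $c<1$.

**The data.** Let $\Gamma'$ be the set of $t\in[L/H,1/m]$ for which $\ln t$ is a multiple of $1/L$. It has $(1-o(1))L^2$ elements. The states are a hub, an absorbing goal, and a gate and an exit for each $t\in\Gamma'$. Observed rewards are $1$ at the goal and $0$ elsewhere. Away from the gates, both policies play action $0$.

- The hub leads to a uniformly random gate with probability $1/L$, and otherwise to itself.
- At gate $t$, the demonstrator plays each of the actions $1,\dots,m-1$ with probability $t$, and these lead to exit $t$. Otherwise it plays $0$ and returns to the hub. The target is uniform on $1,\dots,m-1$.
- Exit $t$ leads to the goal with probability $L/(Ht)$, and otherwise to the hub.

Assigning all the mass left free by Eq. (3) to $(0,\text{hub})$ gives a hub value satisfying $v\le\gamma(v+(1-v)/H)$. Hence $\underline v(\text{hub})\le\frac12$.

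**Many gates leak.** Take any compatible $k$-valued model, with increasingly sorted atoms and partial sums $F_i$. At gate $t$, each action $x\ge1$ is sometimes played under a set of winds of mass at least $t$. Under those winds, it must lead to the exit. Write the average of these $m-1$ masses as $tG_t$. Then $G_t\ge1$, and the target reaches the exit with probability at least $tG_t$.

Fix $\delta>0$. Call $t$ *covered* if the atoms smaller than $(1+\delta)t$ have total mass at least $(m-1)t$. If $t$ is not covered, some action $x\ge1$ is played under an atom of size at least $(1+\delta)t$. In that case $G_t\ge1+\delta/(m-1)$.

If $t$ is covered, the least $i$ with $F_i\ge(m-1)t$ has $p_i<(1+\delta)t$. Therefore

$$\frac{F_i}{m+\delta}<t\le\frac{F_i}{m-1}.$$

At most $k\big(1+L\ln\frac{m+\delta}{m-1}\big)$ elements of $\Gamma'$ are thus covered. Since $c<1$, a small enough $\delta$ keeps the covered fraction bounded away from $1$. The average $\bar G$ of $G_t$ is then at least $1+\delta'$, where $\delta'>0$ depends only on $c$ and $m$.

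**The value.** Let $v_*=\min_sv(s)$. The Bellman equation, with $\gamma a\ge a-1/H$ for $a\in[0,1]$, gives

$$v(\text{exit }t)\ge v_*+\frac{(L/t)(1-v_*)-1}H,\qquad v(\text{gate }t)\ge v_*+\frac{LG_t(1-v_*)-2}H .$$

If the minimum is attained at a gate, an exit or the goal, then $v_*\ge1-2/L$. If it is attained at the hub, the Bellman equation there gives $v_*\ge\gamma\big(\bar G(1-v_*)-2/L\big)$. In either case,

$$v(\text{hub})\ge v_*\ge\frac{1+\delta'}{2+\delta'}-o(1).$$

For large $H$, this exceeds $\frac12\ge\underline v(\text{hub})$ by a positive constant. ∎
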